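# STATIONARY POLICIES WITHOUT MEMORY FOR THE INFINITE-ARMED BANDIT: UNIVERSAL OPTIMALITY AND THE EXACT RATE OF CONVERGENCE

Claude

*Autonomous unpublished manuscript*

Herschkorn, Peköz, and Ross gave a nonstationary policy without memory that is average-reward optimal for the infinite-armed Bernoulli bandit under every prior, and they asked whether a stationary policy can do the same. We construct such a policy. It needs no randomization for Bernoulli arms, and its randomized form handles general rewards. Under a doubling condition on the prior, the shortfall of its average reward after $n$ Bernoulli trials is almost surely at most $(1+o(1))\log\log\log n/\log n$. We prove that no stationary policy can guarantee a better order or a better constant, and we determine how the constant can be traded off among priors. For expected reward the exact order is $1/\log n$, again with a sharp constant.

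## 1. INTRODUCTION

A player faces an unlimited supply of arms. Each arm pays i.i.d. rewards, and the reward distributions are drawn independently from an unknown prior. The player wants the long-run average reward to equal $c$, the essential supremum of the mean of an arm. A discarded arm may not be used again, and whatever was learned from it is lost. We call a policy *stationary* if it applies one stopping rule, possibly randomized, independently to every arm. Such a policy knows neither the elapsed time nor the number of arms already tried.

We show that one stationary policy is optimal for all priors, and we find exactly how fast stationary policies can approach the optimum.

The closest work is that of Herschkorn, Peköz, and Ross [8]. For Bernoulli arms, they proved that leaving the $i$th arm after $i$ consecutive failures is optimal under every prior. They gave no rate. They also obtained optimal stationary policies that depend on the prior, showed that a universal one must have infinite expected sojourns, and left its existence open. We follow their plan of showing that inferior arms receive a vanishing share of the pulls. Mallows and Robbins [9] had earlier treated general rewards with uniformly bounded $r$th moments, using recall. Peköz [10] studied multiarmed bandits with nonnegative rewards in which all information is forgotten at each switch. We know that paper only through its abstract, and we claim no priority for the idea of memoryless play with non-Bernoulli rewards.

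Polynomial rates are available to a player with more information. Berry et al. [1], Bonald and Proutière [2], and Chan and Hu [3] obtain them when the largest mean is known. Wang, Audibert, and Munos [11] retain and compare many arms. David and Shimkin [4] allow an unknown prior and nonretainable arms, but their player observes arm values exactly and is not restricted to a fixed stopping rule. Our lower bounds show that such rates are out of reach for a stationary policy when $c$ is unknown. Even so, for every uniform prior on $[0,c]$ with $c<1$, our policy has a better almost sure rate than the nonstationary policy of [8].

Section 2 constructs the policy and makes this comparison. Section 3 proves the matching lower bound, and Section 4 treats expected reward.

We write $Q$ for the reward distribution of a generic arm, $X$ for a reward from it, $\theta$ for its mean, and $\Delta=c-\theta$ for its gap. The moment condition of Mallows and Robbins is that, for some $r\in(1,2]$ and $B<\infty$, both unknown to the player,

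$$E_Q|X|^r\le B\quad\text{for almost every }Q. \tag{M}$$

Let $H(x)=P\{\Delta\le x\}$. The prior is *doubling* if $H(2x)\le DH(x)$ for some $D$ and all $x>0$. Finitely supported priors and scaled beta priors are examples. Put

$$\varepsilon(x)=\frac{\log\log\log x}{\log x}\qquad (x\ge \exp(e^e)),$$

and extend $\varepsilon$ to smaller $x$ by its value at $\exp(e^e)$, so that it is positive and nonincreasing. Let $R_n$ be the total reward, and $G_n$ the sum of the gaps, over the first $n$ pulls.

We use two standard facts. First, if martingale differences $\xi_n$ satisfy $\sum E|\xi_n|^p/a_n^p<\infty$, where $1\le p\le2$ and $a_n\uparrow\infty$, then $\sum_{j\le n}\xi_j=o(a_n)$ almost surely [7, Theorem 2.18]. Hence, under (M) and any policy,

$$cn-R_n=G_n+o(n^\gamma)\quad\text{almost surely, for every }\gamma>1/r. \tag{1}$$

Second, let $\tau_i\le\infty$ be the number of pulls that a stationary policy allots to arm $i$, defined whether or not that arm is reached. Let $T_i=\tau_1+\dots+\tau_i$, $m(x)=E\min(\tau,x)$, and $U(x)=\sum_{i\ge0}P\{T_i\le x\}$. Then

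$$x/m(x)\le U(x)\le 2x/m(x). \tag{2}$$

This bound of Erickson [5] is Wald's equation for the variables $\min(\tau_i,x)$, summed until $T_i$ first exceeds $x$. The letter $C$ denotes finite constants that may depend on the prior and on fixed parameters.

## 2. A STATIONARY POLICY FOR AN UNKNOWN DISTRIBUTION

Let $I$ be a closed interval of the extended real line known to contain $\theta$. The whole line is always permissible. We assume $c>\inf I$, which for $I=[0,1]$ is the assumption $c>0$ of [8]. Choose a bounded probability density $\rho$ that is positive and continuous on $I\cap\mathbb R$ and zero elsewhere, and set $g(x)=\int_x^\infty\rho$. For Bernoulli arms the basic choice is $\rho=1$ on $[0,1]$, so that $g(x)=1-x$ there.

Let $t_0=0$ and, for $k\ge1$,

$$t_k=\left\lceil\exp\exp\frac{k}{\log(k+2)}\right\rceil,\quad s_k=\log t_k,\quad \ell_k=t_k-t_{k-1},\quad d_k=s_{k+1}-s_k,\quad b_k=t_k^{1/4}.$$

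Then $d_k\sim s_k/\log k$, $\ell_k\sim t_k$, and $\log\log s_k\sim\log k$. Also, $\sum s_k^at_k^{-b}<\infty$ for all $a,b>0$.

The $j$th pull of an arm has *age* $j$. The pulls of ages $t_{k-1}+1,\dots,t_k$ form *stage* $k$. The policy $\pi_\rho$ is as follows.

> At the end of stage $k$, clip the rewards of that stage to $[-b_k,b_k]$ and compute their average $\bar X_k$. Keep the arm for another stage with probability $\exp\{-d_kg(\bar X_k)\}$. Otherwise take a new arm.

**THEOREM 1:** *The stationary policy $\pi_\rho$ has the following properties.*

*(a) Under (M), $R_n/n\to c$ almost surely. If (M) is assumed only for the negative parts of the rewards, then $\liminf R_n/n\ge c$ almost surely, even if $c=\infty$.*

*(b) Under (M), for every doubling prior,*

$$\limsup_{n\to\infty}\frac{c-R_n/n}{\varepsilon(n)}\le\frac1{\rho(c)}\quad\text{almost surely.}$$

*(c) For Bernoulli arms and $I=[0,1]$, a nonrandomized stationary policy also satisfies (a) and (b).*

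**PROOF OF THEOREM 1:** Let $\theta^{(k)}=E_Q\min(X,b_k)$, which increases to $\theta$. Let $p_k=p_k(Q)$ be the probability that an arm with distribution $Q$ reaches stage $k$.

**LEMMA 1:** *If the negative parts satisfy (M), then*

$$\Big|\log p_k+\sum_{j<k}d_jg(\theta^{(j)})\Big|\le C. \tag{3}$$

*Under (M),*

$$p_k=h_k(Q)\,e^{-s_kg(\theta)}, \tag{4}$$

*where the functions $\log h_k$ are uniformly bounded and converge uniformly.*

**PROOF OF LEMMA 1:** We have $p_k=\prod_{j<k}q_j$, where $q_k=E_Q\exp\{-d_kg(\bar X_k)\}$. The function $d_kg$ is Lipschitz with constant $\lambda_k=d_k\sup\rho$, and

$$0\le E_Q\bar X_k-\theta^{(k)}\le Bb_k^{1-r}.$$

Let $Z=|\bar X_k-E_Q\bar X_k|$. Hoeffding's inequality gives $P_Q\{Z>u\}\le2\exp(-\ell_ku^2/2b_k^2)$. Integrating, we get $E_Qe^{\lambda_kZ}=1+O(\lambda_kb_k/\sqrt{\ell_k})$. Since $E_Qe^{-\lambda_kZ}\ge1/E_Qe^{\lambda_kZ}$, it follows that

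$$|\log q_k+d_kg(\theta^{(k)})|\le Cd_k\big(b_k^{1-r}+t_k^{-1/4}\big).$$

The right side is summable, which proves (3). Under (M) we have $0\le\theta-\theta^{(k)}\le Bb_k^{1-r}$, so the same estimate holds with $\theta$ in place of $\theta^{(k)}$. This proves (4). ∎

We make two preparations before treating the three parts.

*Pulls of small age are negligible.* Let $P_k=Ep_k$. For each $b<c$ there is a $j$ with $P\{\theta^{(j)}>b\}>0$. Thus (3) gives

$$C^{-1}t_k^{-g(b)}\le P_k\le Ct_k^{-g(c)}. \tag{5}$$

Since $s_{k+1}/s_k\to1$, we obtain $P\{\tau\ge j\}=j^{-g(c)+o(1)}$. As $g(c)<1$, this yields $m(x)=x^{1-g(c)+o(1)}$.

Fix $\eta\in(0,1)$, and let $Y_n$ count those of the first $n$ pulls whose age is at most $n^{1-\eta}$. By (2),

$$EY_n\le U(n)\,m(n^{1-\eta})\le n^{1-\eta(1-g(c))+o(1)}.$$

Apply Markov's inequality and the Borel–Cantelli lemma along powers of 2, and use the monotonicity of $Y_n$. For some $\kappa>0$,

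$$Y_n=O(n^{1-\kappa})\quad\text{almost surely and in mean.} \tag{6}$$

All the remaining pulls up to time $n$ lie in stages $k$ with $t_k>n^{1-\eta}$ and $t_{k-1}<n$. Uniformly over these stages,

$$(1-\eta)\log n\le s_k\le(1+o(1))\log n,\qquad \log k\sim\log\log\log n. \tag{7}$$

*Each stage can be controlled at all times simultaneously.* List in order the arms whose allotments include stage $k$. Their distributions $Q_{k,1},Q_{k,2},\dots$ are i.i.d., with expectations given by $E_k\chi=E[p_k\chi]/P_k$. For a function $\chi(Q)\ge0$, let

$$\chi^*_k=\sup_{j\ge1}\frac1j\sum_{i\le j}\chi(Q_{k,i}).$$

At any time, the stage-$k$ pulls made so far consist of complete stages of equal length and at most one incomplete stage. The average of $\chi$ over these pulls is therefore at most $\chi_k^*$. Doob's inequality for the reverse martingale of sample means gives

$$P\{\chi_k^*>u\}\le E_k\chi/u. \tag{8}$$

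Below, $\chi$ is allowed to depend on $k$.

*Part (a).* Fix $\inf I<a<b<c$ and take $\chi=1\{\theta^{(k)}\le a\}$. By (3) and (5), $E_k\chi\le Ct_k^{-(g(a)-g(b))}$, which is summable. Hence $\chi_k^*\to0$ almost surely. Together with (6) and (7), this shows that the proportion of pulls for which the current arm and stage satisfy $\theta^{(k)}\le a$ tends to zero. On those pulls, $\theta^{(k)}\ge-B^{1/r}$.

Truncate the $n$th reward from above at the current $b_k$. Given the past and the arm distributions, the truncated reward has mean $\theta^{(k)}$. Its positive part is at most $n^{1/4+o(1)}$, and its negative part has $r$th moment at most $B$. Apply the martingale strong law to the two parts separately, with $a_n=n$ and with $p=2$ and $p=r$, respectively. We obtain $\liminf R_n/n\ge a$. Now let $a\uparrow c$. Under (M), relation (1) also gives $\limsup R_n/n\le c$.

*Part (b).* The gaps are bounded under (M). Let $\psi(u)=g(c-u)-g(c)$, so that $\psi(u)\sim\rho(c)u$ as $u\downarrow0$. Fix $A>1/\rho(c)$ and $\gamma\in(1/A,\rho(c))$. Choose $\delta>0$ such that $\psi(u)\ge\gamma\min(u,\delta)$ for all $u\ge0$. With $\alpha=\log_2D$, doubling gives $H(ux)\le Du^\alpha H(x)$ for $u\ge1$.

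Write $s=s_k$ and $y=A\log k$, and take $\chi=s\Delta\,1\{s\Delta>y\}$. Since $Ee^{-s\psi(\Delta)}\ge C^{-1}H(1/s)$, formula (4) gives

$$
\begin{aligned}
E_k\chi&\le\frac{C}{H(1/s)}\Big[\sum_{j\ge\lfloor y\rfloor}(j+1)e^{-\gamma j}H\Big(\frac{j+1}{s}\Big)+se^{-\gamma\delta s}\Big]\\
&\le C\big[(1+y)^{\alpha+1}k^{-\gamma A}+s^{\alpha+1}e^{-\gamma\delta s}\big].
\end{aligned}
$$

This is summable in $k$. By (8), almost surely $\chi_k^*\le1$ for all large $k$. For these $k$, the average gap over the stage-$k$ pulls never exceeds $(A\log k+1)/s_k$. Now (6) and (7) give

$$G_n\le O(n^{1-\kappa})+\frac{A+o(1)}{1-\eta}\,n\varepsilon(n).$$

Use (1), and let $\eta\downarrow0$ and $A\downarrow1/\rho(c)$.

*Part (c).* We use the familiar device of extracting randomness from the order of exchangeable outcomes. Suppose stage $k$ contains $j$ successes. If $j=0$, discard the arm. Otherwise, keep it exactly when the lexicographic rank of the observed word, among the binary words of length $\ell_k$ with $j$ ones, is at most

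$$\left\lceil\binom{\ell_k}{j}e^{-d_kg(j/\ell_k)}\right\rceil.$$

Given $j$, the rank is uniform. For $0<j<\ell_k$, rounding multiplies the retention probability by a factor between $1$ and $1+e^{d_k}/\ell_k$. For $j=\ell_k$ it changes nothing. The outcome $j=0$ contributed $(1-\theta)^{\ell_k}e^{-d_k}\le(1-\theta)^{\ell_k}q_k$ to $q_k$. The new retention probability $\tilde q_k$ therefore satisfies

$$1-(1-\theta)^{\ell_k}\le\tilde q_k/q_k\le1+e^{d_k}/\ell_k.$$

Since $e^{d_k}/\ell_k=t_k^{-1+o(1)}$, the upper bounds on $p_k$ in Lemma 1 persist for all $\theta$, and the whole lemma persists on $[c/2,1]$. The arguments above need lower bounds on $p_k$ only for $\theta$ near $c$, so they apply unchanged. ∎

Part (c) answers the question in [8]. For general rewards, randomization cannot be avoided. Consider arms that pay constants. A nonrandomized rule that never leaves an arm paying $1/2$ fails for the uniform prior on $\{1/2,1\}$, and one that does leave it fails for the uniform prior on $\{0,1/2\}$.

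We next compare part (b) with the nonstationary policy.

**PROPOSITION:** *Let the Bernoulli parameter be uniform on $[0,c]$, where $0<c<1$. If the $i$th arm is pulled until $i$ consecutive failures occur, then almost surely*

$$\limsup_{n\to\infty}\,(c-R_n/n)\sqrt{\log n}>0.$$

**PROOF:** Keep the notation $\tau_i,T_i$, and let $v_i=1-\theta_i$. Given $\theta_i$, the mean of $\tau_i$ is $\sum_{l=1}^iv_i^{-l}\le iv_i^{-i}$, and the probability that $\tau_i\le t$ is at most $tv_i^i$. By the Borel–Cantelli lemma, $\log\tau_i=-i\log v_i+O(\log i)$ almost surely. With $\lambda=-\log(1-c)$, we have

$$\lambda-\Delta_i/(1-c)\le-\log v_i\le\lambda.$$

Fix an integer $K$ with $\lambda K>\lambda+2/(1-c)$. Let $j$ run through large powers of 2, and put $N=j^2$. Consider the event that $\Delta_i\ge1/j$ for all $i\in(N-Kj,N]$ and $\Delta_i\le2/j$ for some $i\in(N-j,N]$. These events are independent, and their probabilities tend to $e^{-K/c}(1-e^{-1/c})>0$. Infinitely many therefore occur. Along them,

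$$\log T_N\ge\lambda N-\Big(\lambda+\frac2{1-c}\Big)j-O(\log j),\qquad \log T_{N-Kj}\le\lambda N-\lambda Kj+O(\log j).$$

Thus $T_{N-Kj}/T_N\to0$. At $n=T_N$ we have $G_n/n\ge(1-o(1))/j$ and $\log n\ge(\lambda-o(1))j^2$. The claim follows from (1). ∎

## 3. THE BEST POSSIBLE ALMOST SURE RATE

In this section the arms are Bernoulli. Fix an atomless probability measure $\mu$ with support $[0,1]$, and let $\mu_c$ be $\mu$ conditioned on $[0,c]$. The policy may depend on $\mu$, so only the endpoint $c$ is unknown.

**THEOREM 2:** *For any stationary policy and any $c\in(0,1]$, the quantity*

$$L(c)=\limsup_{n\to\infty}\frac{c-R_n/n}{\varepsilon(n)}\in[0,\infty]$$

*is almost surely constant under the prior $\mu_c$. Moreover,*

$$\int_0^1\frac{dc}{L(c)}\le1.$$

**PROOF OF THEOREM 2:** By (1), we may replace $c-R_n/n$ by $G_n/n$. If $P\{\tau=\infty\}>0$, the policy almost surely settles on an arm with positive gap, and $L(c)=\infty$. Otherwise, permuting finitely many arms leaves $G_n$ unchanged for large $n$, and the Hewitt–Savage law shows that $L(c)$ is constant. The function $L$ is measurable because the law of the process depends measurably on $c$.

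For $x\ge1$, define

$$M(x,c)=\int_0^cE_\theta\min(\tau,x)\,\mu(d\theta).$$

This function is continuous and nondecreasing in each variable, $x/M(x,c)$ is nondecreasing in $x$, and $\mu[0,c]\le M(x,c)\le x$. Under $\mu_c$ we have $m(x)=M(x,c)/\mu[0,c]$.

The following lemma gives two necessary conditions for fast convergence. The second adapts Erickson's integral test for random walks with undefined mean [5].

**LEMMA 2:** *If $L(c)<A<\infty$, then*

$$M(x,c)\ge2M(x,c-4A\varepsilon(x))\quad\text{for all large }x, \tag{9}$$

*and*

$$J(c,A):=\int_0^cE_\theta\Big[\frac{\tau}{M(\tau,c)};\ c-\theta\ge A\varepsilon(\tau)\Big]\mu(d\theta)<\infty. \tag{10}$$

**PROOF OF LEMMA 2:** Call an arm bad if $\Delta\ge4A\varepsilon(x)$. Put $\zeta=M(x,c-4A\varepsilon(x))/M(x,c)$ and $n=\lceil2x\rceil$. An arm with $T_{i-1}\le x$ receives at least $\min(\tau_i,x)$ of the first $n$ pulls. By (2), the expected number of these $n$ pulls made on bad arms is at least $U(x)m(x)\zeta\ge x\zeta$. On the other hand, the proportion made on bad arms is at most

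$$\min\Big(1,\frac{G_n}{4An\varepsilon(n)}\Big).$$

The reverse Fatou lemma gives $\limsup_{x\to\infty}\zeta/2\le L(c)/(4A)<1/4$, which proves (9).

For (10), choose $K\ge1$ with $AK/(K+1)>L(c)$. Let $V$ be the number of arms $i$ such that

$$\tau_i\ge KT_{i-1}\quad\text{and}\quad\Delta_i\ge A\varepsilon(\tau_i).$$

Each such arm has $G_{T_i}\ge\frac{AK}{K+1}T_i\varepsilon(T_i)$, so $V$ is almost surely finite. Choose $j$ with $P\{V\ge j\}\le1/2$. Resetting the clock to zero after the $(lj)$th counted arm produces an independent copy of the process and can only increase the subsequent count. Hence $P\{V\ge(l+1)j\}\le P\{V\ge lj\}/2$, and $EV<\infty$. Finally, by independence and (2),

$$EV=E[U(\tau/K);\ \Delta\ge A\varepsilon(\tau)]\ge J(c,A)/K.\qquad∎$$

We now prove the integral inequality. Write $|S|$ for Lebesgue measure. It suffices to show that

$$\sum_i|S_i|/A_i\le1 \tag{11}$$

for every finite family of disjoint measurable sets $S_i\subset\{L<A_i\}$, where $0<A_i<\infty$.

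After removing an arbitrarily small measure, we may suppose that the $S_i$ are compact, and that on $S_i$ the quantity $J(c,A_i)$ is bounded and (9) holds with $A=A_i$ beyond a common value of $x$. Disjoint compact sets are a positive distance apart. By subdividing them and dropping null pieces, we may further suppose that the $S_i$ have positive measure and lie in nonoverlapping intervals $[a_i,b_i]\subset(0,1]$. Choose $I_i=[a_i',b_i']\subset(a_i,b_i)$ so that the parts of $S_i$ to its left and to its right both have positive but arbitrarily small measure.

The idea is to construct a monotone function of $c$, lying between $0$ and $1$ on the intervals $I_i$, that increases by nearly $|S_i|/A_i$ across each of them. For $x=\exp(e^y)$, put

$$f(y,c)=\frac{\log M(x,c)}{\log x}.$$

*Step 1: $f$ is not too close to 0 or 1.* A compact set of measure $u$ contains at least $u/h$ points spaced at least $h$ apart. Take $h=4A_i\varepsilon(x)=4A_ie^{-y}\log y$, and apply (9) along such points of $S_i\cap[a_i,a_i']$. Do the same in $S_i\cap[b_i',b_i]$. Across each of these two intervals, $\log M(x,\cdot)$ increases by at least a fixed positive multiple of $e^y/\log y$. Since $M(x,a_i)\ge\mu[0,a_i]>0$ and $M(x,b_i)\le x$, there is a $\delta>0$ such that, for all large $y$,

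$$\frac\delta{\log y}\le f(y,c)\le1-\frac\delta{\log y}\qquad\Big(c\in\bigcup_iI_i\Big). \tag{12}$$

*Step 2: a range of sojourn lengths that contributes little to $J$.* Fix $\eta\in(0,1/2)$, let $Y$ be large, and put $w=(\log Y)^2$. The interval $[Y,2Y]$ contains $\lfloor Y/(2w+3)\rfloor$ disjoint windows $W_z=[z-w-1,z+w+1]$. For $c\in S_i$, let $J_z(c)$ be the contribution to $J(c,A_i)$ from the event $\log\log\tau\in W_z$.

The sum $\sum_zJ_z(c)$ is bounded uniformly in $c$ and $Y$. Some window therefore satisfies $\sum_i\int_{S_i}J_z(c)\,dc=O(w/Y)$. Fix this window. By Markov's inequality, there are compact sets $S_i'\subset S_i\cap I_i$ such that, as $Y\to\infty$,

$$|S_i'|\ge|S_i\cap I_i|-o(1),\qquad J_z(c)\le\tfrac12Y^{\eta-1}\quad(c\in S_i'). \tag{13}$$

*Step 3: the monotone function.* Define

$$\varphi(c)=\max_{y\in W_z}\Big[f(y,c)-\frac{|y-z|}{w}\Big].$$

This function is nondecreasing, and by (12) it lies in $(0,1)$ on $\bigcup I_i$.

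Fix $c\in I_i$ and a maximizer $y$. Write $s=e^y$, $x=e^s$, and $f=f(y,c)$. Since $\varphi(c)>0$, we have $|y-z|<w$. Consequently $f(y',c)\le f+1/w$ whenever $|y'-y|\le1$. Taking $y'=y+\log(1-\eta)$ and $y'=y+\log2$ gives

$$M(x^{1-\eta},c)\le M(x,c)e^{-s(\eta f-1/w)},\qquad \frac{M(x^2,c)}{x}\le M(x,c)e^{-s(1-f-2/w)}.$$

By (12) and the choice of $w$, both right sides are at most $M(x,c)/4$ when $Y$ is large, uniformly in $c$. The left sides bound the contributions to $M(x,c)$ from $\tau<x^{1-\eta}$ and from $\tau>x^2$, respectively. Therefore

$$\int_0^cE_\theta\big[\min(\tau,x);\ x^{1-\eta}\le\tau\le x^2\big]\,\mu(d\theta)\ge\tfrac12M(x,c). \tag{14}$$

Put

$$\sigma(c)=A_i\varepsilon(x^{1-\eta})\le\frac{A_i\log(2Y)}{(1-\eta)s},$$

and suppose that $c'\in S_i'$ satisfies $c'\ge c+\sigma(c)$. Every pair $(\theta,\tau)$ counted in (14) has $c'-\theta\ge A_i\varepsilon(\tau)$ and $\log\log\tau\in W_z$. The monotonicity properties of $M$ give

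$$\frac{\tau}{M(\tau,c')}\ge\frac{\min(\tau,x)}{M(x,c')}.$$

Thus $J_z(c')\ge M(x,c)/(2M(x,c'))$. By (13), $M(x,c')\ge Y^{1-\eta}M(x,c)$. Using the same $y$ in the definition of $\varphi(c')$, we conclude that, for large $Y$,

$$\varphi(c')-\varphi(c)\ge\frac{(1-\eta)\log Y}{s}\ge(1-\eta)^3\frac{\sigma(c)}{A_i}. \tag{15}$$

*Step 4: summation.* Start from $c_0=\min S_i'$, and let $c_{j+1}$ be the least point of $S_i'$ that is at least $c_j+\sigma(c_j)$. For fixed $Y$, the function $\sigma$ is bounded away from zero, so the construction terminates. The intervals $[c_j,c_j+\sigma(c_j))$ cover $S_i'$. Also, $\sup\sigma\to0$ as $Y\to\infty$. Summing (15) gives

$$\varphi(b_i')-\varphi(a_i')\ge(1-\eta)^3\,\frac{|S_i\cap I_i|-o(1)}{A_i}.$$

The left sides sum over $i$ to at most $1$. Let $Y\to\infty$, then $\eta\downarrow0$, and finally $|S_i\setminus I_i|\to0$. This proves (11). ∎

**COROLLARY:** *Let $\Lambda$ be positive and continuous on $[0,1]$. There is a stationary policy for Bernoulli arms such that*

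$$\limsup_{n\to\infty}\frac{\log n}{\log\log\log n}\Big(c-\frac{R_n}n\Big)\le\Lambda(c)\quad\text{almost surely}$$

*under every doubling prior if and only if $\int_0^1dc/\Lambda(c)\le1$. The policy can be taken nonrandomized. In particular, the smallest attainable constant function $\Lambda$ is $1$.*

**PROOF:** For necessity, apply Theorem 2 with $\mu$ uniform. For sufficiency, apply Theorem 1 with $\rho$ proportional to $1/\Lambda$. ∎

For uniform $\mu$ and $I=[0,1]$, the two theorems also show that $\pi_\rho$ has $L(c)=1/\rho(c)$ for almost every $c$. Thus no stationary policy can lower this constant on a set of endpoints of positive measure without raising it on another such set.

## 4. THE BEST POSSIBLE RATE IN EXPECTATION

The triple logarithm is a feature of the almost sure criterion. In expectation it is replaced by the tail index of the prior.

**THEOREM 3:** *Let the arms be Bernoulli, and let $\beta>0$.*

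*(a) If $H$ is regularly varying at $0$ with index $\beta$, then under $\pi_\rho$ or its nonrandomized version,*

$$(c-ER_n/n)\log n\to\beta/\rho(c).$$

*(b) For any stationary policy, let $K(c)=\limsup\,(c-ER_n/n)\log n$ under the prior density $\beta(c-\theta)^{\beta-1}/c^\beta$ on $(0,c)$. Then*

$$\int_0^1\frac{dc}{K(c)}\le\frac1\beta.$$

**PROOF:** For (a), Karamata's Abelian theorem [6, Section XIII.5] gives, as $\lambda\to\infty$,

$$Ee^{-\lambda\Delta}\sim\Gamma(\beta+1)H(1/\lambda),\qquad E[\Delta e^{-\lambda\Delta}]\sim\beta\Gamma(\beta+1)H(1/\lambda)/\lambda.$$

In (4), $h_k$ is now a continuous function of $\theta$, and near $c$ it converges uniformly to a positive limit. Recall that $\psi(u)\sim\rho(c)u$. Gaps bounded away from zero make exponentially small contributions to both expectations below. Hence

$$E_k\Delta=\frac{E[\Delta h_ke^{-s_k\psi(\Delta)}]}{E[h_ke^{-s_k\psi(\Delta)}]}\sim\frac{\beta}{\rho(c)s_k}.$$

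The $l$th pull is the $j$th pull of arm $i$ exactly when $T_{i-1}=l-j$ and $\tau_i\ge j$. Since $T_{i-1}$ is independent of arm $i$, the conditional mean gap of a pull, given that it lies in stage $k$, is $E_k\Delta$. Now use $cn-ER_n=EG_n$ together with (6) and (7), and let $\eta\downarrow0$.

For (b), let $\omega=1-1/N$ and $W(\theta)=E_\theta\sum_{0\le j<\tau}\omega^j$, so that $1\le W\le N$. Let $e_n$ be the expected gap at the $n$th pull. Decomposing by arms gives

$$\sum_{n\ge1}\omega^{n-1}e_n=E[\Delta W]\sum_{i\ge0}E\omega^{T_i},\qquad N=E[W]\sum_{i\ge0}E\omega^{T_i}.$$

Therefore

$$\bar e_N(c):=\frac{E[\Delta W]}{E[W]}=\frac1N\sum_{n\ge1}\omega^{n-1}e_n=\frac1{N^2}\sum_{n\ge1}\omega^{n-1}EG_n.$$

In the last expression, the terms with $n\le N^{1-\eta}$ contribute at most $N^{-2\eta}$. Since $\sum n\omega^{n-1}=N^2$, it follows that $\limsup_N\bar e_N(c)\log N\le K(c)$.

Put $Z(c)=\int_0^c(c-\theta)^\beta W(\theta)\,d\theta$. By Fubini's theorem, $Z$ is absolutely continuous and $1/\bar e_N=Z'/(\beta Z)$ almost everywhere. Thus, for $0<a<1$,

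$$\int_a^1\frac{dc}{\bar e_N(c)}=\frac1\beta\log\frac{Z(1)}{Z(a)}\le\frac{\log N+(\beta+1)\log(1/a)}{\beta}.$$

Divide by $\log N$, apply Fatou's lemma, and let $a\downarrow0$. ∎

The nonrandomized policy with $\rho=1$ therefore attains the best constant guarantee under both criteria, and it does so for every $\beta$ without knowing $\beta$. For priors that are not doubling, Theorem 1 still gives optimality, but we have not determined the exact rate.
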